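# Hierarchical Matrices without Orderings or Coordinates: Inversion and Gaussian Process Likelihoods in Almost Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hierarchical matrices reduce the cost of Gaussian process (GP) regression from cubic to nearly linear, provided one knows how to cluster the indices. We prove that almost linear cost is attainable without this knowledge. Suppose an $n\times n$ matrix has approximate rank $k$ on the well-separated blocks of some unknown low-dimensional geometry. We compress it to inverse polynomial accuracy using $k\,n^{o(1)}$ matrix-vector products and $k^2n^{1+o(1)}$ further operations. Deviations from the hidden structure are amplified by only $n^{o(1)}$. Applied along a path of resolvents, the algorithm returns an explicit inverse and the log determinant at the same cost. This gives a black-box direct solver for polynomially conditioned positive definite matrices that are hierarchically off-diagonal low-rank (HODLR) under an unknown permutation, and for Matérn covariances on unknown points in any fixed dimension.

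**Key words.** Gaussian process, hierarchical matrices, matrix partitioning, randomized linear algebra, fast direct solvers

**AMS subject classifications.** 65F05, 65F40, 65F55, 68W20

## 1. Introduction

### 1.1. Motivation and background

Training a GP with covariance matrix $A=K+\sigma^2I$ on data $y\in\mathbb R^n$ requires the log likelihood
$$
\mathcal L=-\tfrac12y^TA^{-1}y-\tfrac12\log\det A-\tfrac n2\log(2\pi). \tag{1.1}
$$
Keshavarzzadeh, Zhe, Kirby and Narayan [15] propose to evaluate (1.1) in nearly linear time without assuming a geometric domain. Following algebraic multigrid, they aggregate indices by sorting a row of the matrix, and then compress the off-diagonal blocks. The aggregation has no guarantee, and they identify the search for good low-rank partitions as a difficult open problem.

Such a search is useful only if it costs about as little as the solver it enables. We therefore ask whether a matrix that is hierarchical *in some unknown arrangement* can be inverted in almost linear time. Three lines of work bear on this question.

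**Hierarchical solvers for GP:** Fast likelihood computations have been built on HODLR matrices [1, 8] and sparse Cholesky factors [22]. They derive their tree or ordering from distances between the data points.

**Compression from products:** Hierarchical matrices with a known tree can be recovered from few matrix-vector products [16, 17]. Chen et al. [6] prove near-optimal HODLR approximation of arbitrary matrices, and Yesypenko [24] treats $\mathcal H^2$-matrices. All of these methods use the tree to design their test vectors. The general query bounds of Amsel et al. [2] allow an unknown tree, but then give polynomially many products and involve a search over an exponentially large family.

**Finding the partition:** The geometry-oblivious multipole method [25] and multilevel low-rank fitting [20] choose partitions from the entries, without a guarantee relative to the best partition. Branch-width algorithms [7, 18] have guarantees, but they concern exact rank, read the whole matrix, and depend at least exponentially on the rank.

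### 1.2. Contributions of this paper

We answer the question affirmatively. For inverse polynomial accuracy, the results are as follows.

1. **Compression (Theorem 4.1).** With $kn^{o(1)}$ products and $k^2n^{1+o(1)}$ operations, any matrix can be compressed to $kn^{1+o(1)}$ parameters. Up to the prescribed additive accuracy, the error is at most $n^{o(1)}$ times the distance to the rank-$k$ hierarchical matrices of *all* geometries of a fixed dimension. Both the HODLR structure and the structure used by the fast multipole method are covered.
2. **Inversion (Theorem 4.2 and Corollary 4.3).** If the resolvents of a positive definite matrix have such hidden structure, the same resources give its inverse, its log determinant and the likelihood (1.1). Section 5 verifies the hypothesis for permuted HODLR matrices and for Matérn kernels.

To our knowledge, these are the first subquadratic guarantees for either task when no tree, ordering or coordinates are supplied. The number of products is optimal up to $n^{o(1)}$, since $\Omega(k)$ are needed already for matrices of rank $k$.

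Sampling a few entries, as in [15, 25], cannot give such a guarantee. The matrices $I$ and $I+\frac12(e_ie_j^T+e_je_i^T)$ satisfy our hypotheses with $k=1$. Their log determinants differ by a constant, and distinguishing them requires $\Omega(n^2)$ entries. With entry access only, our algorithm takes $kn^{2+o(1)}$ operations, which is almost optimal for $k=n^{o(1)}$.

**Limitations of the approach:** The results are asymptotic and assume exact arithmetic. The constants are large, and we report no experiments. The output is a block partition rather than a single permutation, because each off-diagonal block receives its own ordering.

The paper is organized by the components of the algorithm. **Matrix partitioning:** Section 2 shows that good cuts exist and gives an aggregation procedure that uses only products. **Low-rank approximation:** Section 3 introduces a shrinkage of singular values that makes those cuts visible to the aggregation. **Inversion:** Section 4 proves the main theorems. Section 5 gives examples, and the lemmas are proved in the appendix.

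## 2. Hierarchical decomposition

### 2.1. Notation and setup

For a matrix $B$ with singular values $\sigma_1\ge\sigma_2\ge\cdots$, put
$$
\operatorname{head}_r(B)=\sum_{j\le r}\sigma_j^2,\qquad \operatorname{tail}_r(B)=\sum_{j>r}\sigma_j^2 .
$$
A *product* is a multiplication of a vector by a matrix or its transpose. We count real arithmetic operations and random samples, and charge $O(ab\min\{a,b\})$ for an $a\times b$ SVD. *With high probability* means with probability at least $1-n^{-a}$ for any prescribed constant $a$. Constants $C,c>0$ may change from line to line and depend only on fixed parameters such as $d$. We assume $n$ exceeds such a constant.

A *block* is a set $Q=I\times J\subset[n]^2$, and $A_Q=A[I,J]$. Its *vertices* are its rows and columns, $V_Q=I\sqcup J$. For $B\in\mathbb R^{I\times J}$ and $S\subset V_Q$, define
$$
\widehat B=\begin{bmatrix}0&B\\B^T&0\end{bmatrix},\qquad 
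\operatorname{cut}_B(S)=\|\widehat B[S,V_Q\setminus S]\|_F^2 .
$$
Thus $S$ divides $Q$ into two *inner* and two *crossing* sub-blocks, and $\operatorname{cut}_B(S)$ is the squared norm of $B$ on the crossing ones.

For $E\in\mathbb R^{n\times n}$, let $\deg_E(v)$ be the squared norm of the row or column $v$. With high probability, $O(\log n)$ Gaussian products give estimates in $[\deg_E(v),2\deg_E(v)]$ for all $v$.

Our output format is a version of Tyrtyshnikov's mosaic-skeleton format [23].

**Definition 2.1.** A *layer* is a family of blocks, no two of which share a row or a column. A *mosaic* of width $D$ and rank $r$ is a partition of $[n]^2$ into the blocks of at most $D$ layers, with a factored matrix of rank at most $r$ on each block.

A mosaic can be stored and applied to a vector at cost $O(nDr)$.

### 2.2. Hidden geometry

A metric on $[n]$ has *dimension at most $d$* if, for each integer $m\ge2$, every set of diameter $\rho$ splits into at most $m^d$ sets of diameter at most $\rho/m$. Subsets of $\mathbb R^d$ with the maximum norm qualify, as does every doubling metric for a suitable $d$. As usual [9], $I\times J$ is *admissible* if
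$$
\min\{\operatorname{diam}I,\operatorname{diam}J\}\le\operatorname{dist}(I,J).
$$

**Definition 2.2.** The *defect* $\operatorname{def}_{k,d}(A)$ is the minimum of $\|N\|_F$ over all metrics of dimension at most $d$ and all matrices $N$ such that
$$
\operatorname{tail}_k(A_Q)\le\|N_Q\|_F^2\quad\text{for every admissible }Q.
$$

The minimum exists because there are finitely many admissibility patterns. The defect is zero if all admissible blocks have rank at most $k$. It is at most $n\theta$ if they all have $\sigma_{k+1}\le\theta$. Moreover,
$$
\operatorname{def}_{k,d}(A+\Delta)\le\operatorname{def}_{k,d}(A)+\|\Delta\|_F. \tag{2.1}
$$
To see this, replace $N_{ij}^2$ by $(1+a)N_{ij}^2+(1+1/a)\Delta_{ij}^2$ and optimize over $a>0$.

Fix a minimizing metric and $N$. They appear only in the analysis. Put $\beta=4^{-d}/2$. The first lemma says that every large block has a balanced cut across which the rank and the error are both much smaller, up to the defect.

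**Lemma 2.3.** *Let $m\ge1$ and $r\ge2km(9m)^d$ be integers. Let $Q=I\times J$ have $|I|,|J|>r$, and suppose $B=A_Q$ has $\operatorname{tail}_r(B)\le w$. Then there are $S\subset V_Q$ with $\beta|V_Q|\le|S|\le|V_Q|/2$ and an integer $r'\le10r/m$ such that*
$$
\operatorname{tail}_{r'}\big(\widehat B[S,V_Q\setminus S]\big)\le C\big(w/m+\|N_Q\|_F^2\big).
$$

*Proof.* See A.1. ∎

### 2.3. Matrix partitioning

Given a matrix $E$ and a layer, we want balanced sets with small $\operatorname{cut}_{E_Q}$ in all blocks at once. We relax a random vector on the graph with weights $E_{ij}^2$ and take signs, in the spirit of algebraic distances in multigrid [21]. The starting vector has Cauchy entries, as in Indyk's $\ell_1$ sketches [13]. Averaging does not shrink Cauchy variables, so the signal survives crude estimates of the relaxation steps.

Let $f$ be a vector on the vertices of the layer, extended by zero. Draw a standard Gaussian vector $g$ and independent random signs $\xi_Q$, and put $\xi_v=\xi_Q$ on $V_Q$. For $u\in V_Q$,
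$$
\xi_u\,\big(\widehat E\,(|f|^{1/2}g)\big)_u\,\big(\widehat E\,(\xi\operatorname{sign}(f)|f|^{1/2}g)\big)_u \tag{2.2}
$$
has mean $\sum_{v\in V_Q}\widehat E_{uv}^2f_v$. Here vectors are multiplied entrywise. Four products give (2.2) for all $u$.

**Algorithm 1** (`aggregate`). *Input:* $E$, a layer, numbers $w_Q>0$, an integer $T$.

1. For $v\in V_Q$, let $\mu_v$ be $w_Q/|V_Q|$ plus twice the estimate of $\deg_E(v)$.
2. Draw $f$ with independent standard Cauchy entries, and $t$ uniformly from $\{0,\dots,T-1\}$.
3. Perform $t$ simultaneous updates
$$f_u\leftarrow f_u+\mu_u^{-1}\Big(\sum_{v\in V_Q}\widehat E_{uv}^2f_v-f_u\sum_{v\in V_Q}\widehat E_{uv}^2\Big),\qquad u\in V_Q,$$
estimating each sum by the mean of $3T^4$ fresh samples of the form (2.2).
4. Return $S_Q=\{v\in V_Q:f_v>0\}$ for each $Q$.

Call $S_Q$ *balanced* if it and its complement each have at least $\beta|V_Q|/16$ vertices.

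**Lemma 2.4.** *Suppose $\sum_{v\in V_Q}\deg_E(v)=O(w_Q)$ for all $Q$, and $T\ge C\log^5n$. Algorithm 1 uses $O(T^5)$ products and $O(nT^5)$ operations. If the estimates in step 1 succeed, then for each $Q$:*

*(a) $\mathbb E\operatorname{cut}_{E_Q}(S_Q)\le Cw_Q\,T^{-1/4}\log(nT)$.*

*(b) If some $S$ with $\beta|V_Q|\le|S|\le|V_Q|/2$ has $\operatorname{cut}_{E_Q}(S)\le c_0w_Q/T$, then $S_Q$ is balanced with probability at least $\beta/4$. Here $c_0=c_0(d)>0$.*

*Proof.* See A.2. ∎

## 3. Low-rank matrix approximation

### 3.1. Sketching all blocks of a layer

Products with the full matrix mix the blocks. Nevertheless, the leading part of every block in a layer can be learned at once. The next lemma is a variant of the noisy sketching in [6].

**Lemma 3.1.** *Given $E$, a layer, and integers $r\ge1$ and $m\ge\log n$, one can compute factored matrices $F_Q$ of rank $O(rm)$ such that, with high probability, every $Q=I\times J$ in the layer satisfies*
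$$
\operatorname{head}_r(E_Q-F_Q)\le\big(\|E[I,:]\|_F^2+\|E[:,J]\|_F^2\big)/m .
$$
*The cost is $O(rm^2\log^2n)$ products and $O(nr^2m^3\log^2n)$ operations.*

*Proof.* See A.3. ∎

### 3.2. Singular value shrinkage

Lemma 2.3 provides a cut of small *rank*, whereas Algorithm 1 detects cuts of small *norm*. Subtracting a truncated SVD makes the spectral norm small, but it may add its whole rank across the cut. We instead subtract a matrix chosen so that the residual behaves like a resolvent, which preserves ranks across cuts.

Let $\operatorname{shrink}_\lambda(B)$ be obtained from $B$ by replacing each singular value $\sigma>\lambda$ with $\sigma-\lambda^2/\sigma$, and the others with zero.

**Lemma 3.2.** *Suppose $\operatorname{tail}_r(B)\le w$ and $\operatorname{head}_r(B-B')\le w/m$, where $w>0$ and $m\ge4$. Let $\lambda^2=w/r$ and $X=\operatorname{shrink}_\lambda(B')$. Then $\operatorname{rank}X\le6r$ and $\|B-X\|_F^2\le Cw$. For every vertex set $S$ and every integer $r'\ge0$,*
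$$
\operatorname{cut}_{B-X}(S)\le C\Big(\frac{r'}{r}\,w+\operatorname{tail}_{r'}\big(\widehat B[S,S^c]\big)+\frac wm\Big).
$$

*Proof.* See A.4. ∎

## 4. Compression, inversion and GP approximation

### 4.1. The compression algorithm

Each stage of the algorithm repartitions every block of the current mosaic. The integers $T$ and $m$ are chosen below.

**Algorithm 2** (`refine`). *Input:* a mosaic $\widetilde A$ of rank at most $r$.

Put $E_0=A-\widetilde A$ and estimate its degrees. For any block $Q$, let $w_Q$ be the sum of these estimates over $V_Q$. Treat each layer of $\widetilde A$ separately. Declare its blocks *active*, and repeat the following round until none is active.

1. Apply Lemma 3.1 to $E_0$ and the active blocks. Put $B'_Q=\widetilde A_Q+F_Q$.
2. If $w_Q=0$, finish $Q$ with the matrix $\widetilde A_Q$. Otherwise, if $Q$ has at most $r$ rows or at most $r$ columns, finish it with $B'_Q$.
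3. On the remaining active blocks, put $X_Q=\operatorname{shrink}_\lambda(B'_Q)$ with $\lambda^2=w_Q/r$. Let $E$ equal $A_Q-X_Q$ on these blocks and $E_0$ elsewhere.
4. Run Algorithm 1 independently $C\log n$ times. If no run is balanced for $Q$, *abandon* $Q$, finishing it with $\widetilde A_Q$.
5. Otherwise split $Q$ by its first balanced run. Finish the crossing sub-blocks with the restrictions of $X_Q$. The inner sub-blocks replace $Q$ as active blocks. Discard empty blocks.

The finished blocks form the output mosaic.

### 4.2. Error and cost estimates

**Theorem 4.1.** *Fix $d\ge1$. For $0<\varepsilon<1$, let*
$$
M=\exp\Big(C\sqrt{\log(n/\varepsilon)\,\log\log n}\Big).
$$
*Given $k$, $\varepsilon$, and products with an arbitrary $A\in\mathbb R^{n\times n}$, one can compute a mosaic $\widetilde A$ of width at most $M$ and rank at most $kM$ such that, with high probability,*
$$
\|A-\widetilde A\|_F\le M\operatorname{def}_{k,d}(A)+\varepsilon\|A\|_F .
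$$
*The algorithm uses at most $kM$ products and $O(nk^2M)$ further operations.*

*Proof.* If $kM\ge n$, read $A$ with $n$ products. Otherwise all parameters below are at most $n$, so the high-probability events of the lemmas hold simultaneously with high probability.

*Width and rank.* In each round, the number of vertices of an active block is multiplied by at most $1-\beta/16$. Hence there are fewer than $L=\lceil C\log n\rceil$ rounds, and we take $L\ge\max\{6,\log n\}$. Within one input layer, the crossing sub-blocks of a round form a layer. All blocks finished in steps 2 and 4 together form one more. A stage therefore multiplies the width by at most $L$ and, by Lemma 3.2, the rank by at most $6$.

Set
$$
\ell=\Big\lceil\sqrt{2\log(n/\varepsilon)/\log L}\Big\rceil,\qquad D=L^\ell,
$$
so that $D^{-\ell}\le(\varepsilon/n)^2$. Let $T$ be a sufficiently large fixed power of $D$, and $m$ a sufficiently large fixed multiple of $T$. Start from the zero mosaic with one block and $r=2km(9m)^d$. Run $\ell$ stages, multiplying $r$ by $6$ after each. The width stays at most $D$ and the rank at most $kD^{O(1)}$.

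*Error of one stage.* Let $e=\|E_0\|_F$. The sum of $w_Q$ over any layer is at most $4e^2$. Every active block lies inside a block of $\widetilde A$, so
$$
\operatorname{tail}_r(A_Q)\le\|(E_0)_Q\|_F^2\le w_Q .
$$
Lemma 3.1 gives $\operatorname{head}_r(A_Q-B'_Q)\le w_Q/m$, so Lemma 3.2 applies. Active blocks share no vertices, and hence
$$
\sum_{v\in V_Q}\deg_E(v)\le w_Q+2\|A_Q-X_Q\|_F^2\le Cw_Q .
$$
Thus Lemma 2.4 applies as well. There are three contributions to the new squared error.

- A block finished in step 2 contributes at most $w_Q/m$. The total is at most $4De^2/m$.

- The crossing sub-blocks of $Q$ contribute $\operatorname{cut}_{E_Q}(S_Q)$ for the chosen run, which is at most the sum over all runs. By Lemma 2.4(a), the expected total is at most $CDL\log n\cdot T^{-1/4}\log(nT)\,e^2$.

- For every $Q$ that reaches step 4, Lemmas 2.3 and 3.2 give a set $S$ of the size required in Lemma 2.4(b) with
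$$\operatorname{cut}_{E_Q}(S)\le C_1\big(w_Q/m+\|N_Q\|_F^2\big).$$
With high probability, $Q$ is abandoned only if the right side exceeds $c_0w_Q/T$. Taking $m\ge2C_1T/c_0$, this forces $w_Q\le CT\|N_Q\|_F^2$. Abandoned blocks are disjoint and each contributes at most $w_Q$, so the total is at most $CT\|N\|_F^2$.

Our choice of $T$ makes the first two contributions at most $e^2/(20D^2)$ in expectation. Since $\ell\le D$, Markov's inequality shows that, with probability at least $9/10$, every stage satisfies
$$
e_{\rm new}^2\le e^2/D+CT\operatorname{def}_{k,d}(A)^2 .
$$
After $\ell$ stages, the squared error is at most $(\varepsilon/n)^2\|A\|_F^2+2CT\operatorname{def}_{k,d}(A)^2$. To obtain high probability, repeat the construction $O(\log n)$ times and keep the result with the smallest estimated error.

*Cost.* There are $D^{O(1)}$ rounds in all. Each uses $kD^{O(1)}$ products with $E_0$ or $E$, and each such product costs one product with $A$ and $nkD^{O(1)}$ operations. The sketches and the SVDs of the factored matrices $B'_Q$ cost $nk^2D^{O(1)}$ per round. Finally, $\log D=O(\sqrt{\log(n/\varepsilon)\log\log n})$, so $M$ absorbs every fixed power of $D$. ∎

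### 4.3. Inverse and log determinant

The recursive Sherman–Morrison–Woodbury solver of [15] does not apply to a mosaic. Instead we compress the inverse itself, obtaining products with each resolvent from the compressed form of the previous one. Alternating continuation or iteration with compression is a known device for structured matrices [10, 19]. Theorem 4.1 makes it available when the structure is unknown.

**Theorem 4.2.** *Fix $d\ge1$ and $b>0$. Let $A$ be symmetric with $I\preceq A\preceq\kappa I$, where $\kappa\le n^b$, and let $n^{-b}\le\varepsilon<1$. Suppose*
$$
\operatorname{def}_{k,d}\big((A+tI)^{-1}\big)\le\frac{\varepsilon}{\kappa n(1+t)}\qquad\text{for all }t\ge0. \tag{4.1}
$$
*Given $k,\kappa,\varepsilon$, one can use $kn^{o(1)}$ products with $A$ and $k^2n^{1+o(1)}$ further operations to compute a mosaic $Y$ of size $kn^{1+o(1)}$ and a number $\Lambda$ such that, with high probability,*
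$$
\|Y-A^{-1}\|_F\le\varepsilon/\kappa,\qquad|\Lambda-\log\det A|\le\varepsilon .
$$
*Here $n^{o(1)}=\exp(O(\sqrt{\log n\log\log n}))$.*

*Proof.* Write $R_t=(A+tI)^{-1}$ and $\theta=\varepsilon/(\kappa n)$. Let $M=n^{o(1)}$ be the factor in Theorem 4.1 for accuracy $\theta/(2\sqrt n)$. Call $Y$ *accurate at $t$* if
$$
\|Y-R_t\|_F\le4M\theta/(1+t).
$$
For $1+t_0=4n\kappa/\theta$, the matrix $I/(1+t_0)$ is accurate at $t_0$.

Suppose $Y$ is accurate at $t$, and let $t'\ge0$ satisfy $\frac23(1+t)\le1+t'\le1+t$. Then $F=I-Y(A+t'I)$ has
$$
\|F\|_2\le\frac{t-t'}{1+t}+4M\theta\kappa\le\frac12 .
$$
Consider the fixed linear operator
$$
Y'=\sum_{j<p}F^jY=(I-F^p)R_{t'}.
$$
For a suitable $p=O(\log n)$, we have $\|Y'-R_{t'}\|_F\le\theta/(1+t')$ and $\|Y'\|_F\le2\sqrt n/(1+t')$. By (2.1) and (4.1), the defect of $Y'$ is at most $2\theta/(1+t')$.

Theorem 4.1, applied to $Y'$, returns a mosaic within $(2M+2)\theta/(1+t')$ of $R_{t'}$. This mosaic is accurate at $t'$, so errors do not accumulate along the path. Each product with $Y'$ costs $O(\log n)$ products with $A$ and $Y$. After $O(\log n)$ steps we reach $t=0$, with error at most $4M\theta\le\varepsilon/\kappa$.

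For the determinant, use
$$
\log\det A=\log\det(A+t_0I)-\int_0^{t_0}\operatorname{tr}R_t\,dt .
$$
The first term is within $\varepsilon/4$ of $n\log(1+t_0)$. Consider one step interval $[t',t]$. The integrand is analytic and bounded by $2n/(1+t')$ on the disc of radius $(1+t')/2$ about its midpoint, and this radius is at least twice the half-length of the interval. Gauss quadrature with $j$ nodes therefore has error $O(n4^{-j})$. Taking $j=O(\log n)$ makes the total quadrature error at most $\varepsilon/4$.

At each node, construct an accurate mosaic by the step above and read off its trace. These traces contribute total error $O(\sqrt n\,M\theta\log n)\le\varepsilon/2$. Theorem 4.1 is called $O(\log^2n)$ times, which gives the stated cost. ∎

### 4.4. Log likelihood, its derivative and GP regression

Dividing a covariance matrix by $\sigma^2$ gives the normalization $A\succeq I$. Write $\dot A$ for the derivative of $A$ with respect to a hyperparameter.

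**Corollary 4.3.** *Under the hypotheses and within the cost of Theorem 4.2, one can compute $\mathcal L$ with error at most $\varepsilon(1+\|y\|^2)$, with high probability. If $\operatorname{def}_{k,d}(\dot A)\le\varepsilon\|\dot A\|_F/n$, then $kn^{o(1)}$ additional products with $\dot A$ give $\dot{\mathcal L}$ with error at most $2\varepsilon(1+\|y\|^2)\|\dot A\|_F$.*

*Proof.* For $\mathcal L$, substitute $Y$ and $\Lambda$ into (1.1). With $\alpha=A^{-1}y$, the derivative is
$$
\dot{\mathcal L}=\tfrac12\alpha^T\dot A\alpha-\tfrac12\operatorname{tr}(A^{-1}\dot A).
$$
Replacing $\alpha$ by $Yy$ changes $\alpha^T\dot A\alpha$ by at most $3\varepsilon\|\dot A\|_F\|y\|^2$. Compress $\dot A$ to a mosaic $Z$ with accuracy $\varepsilon/n$. The Frobenius inner product $\langle Y,Z\rangle$ differs from the trace by at most
$$
\|Y-A^{-1}\|_F\|\dot A\|_F+\|Y\|_F\|Z-\dot A\|_F\le2\varepsilon\|\dot A\|_F .
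$$
To compute it, take one layer from each mosaic. Group the rows, and likewise the columns, by the pair of blocks containing them. On each intersection use $\langle UV^T,U'V'^T\rangle=\langle U^TU',V^TV'\rangle$. This costs $k^2n^{1+o(1)}$ for each of the $n^{o(1)}$ pairs of layers. ∎

The vector $Yy$ gives the weights of the posterior mean. The diagonal of $Y$ gives the leave-one-out precisions.

## 5. Examples

### 5.1. HODLR matrices under an unknown permutation

A matrix is HODLR of rank $k$ and depth $p\ge1$ if $[n]$ has a binary tree of intervals of depth $p$, with leaves of size at most $k$, whose sibling blocks have rank at most $k$. This is the format of [15], with $p=O(\log n)$.

**Proposition 5.1.** *Let $I\preceq A\preceq\kappa I$. Suppose $\|A-H\|_F\le\varepsilon/(2\kappa n)$, where some symmetric permutation of $H$ is HODLR of rank $k$ and depth $p$. Then (4.1) holds with dimension $1$ and rank $10kp$.*

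*Proof.* Place the indices on a line in the hidden order. Let $\Pi$ be the coordinate projector onto an interval. At most two tree nodes per level are divided by the interval, so the commutator $[H,\Pi]=H\Pi-\Pi H$ has rank at most $8kp+2k\le10kp$. The same holds for
$$
[(H+tI)^{-1},\Pi]=-(H+tI)^{-1}[H,\Pi](H+tI)^{-1}.
$$
An admissible block is a single row or column, or has one index set inside an interval and the other outside it. Hence $(H+tI)^{-1}$ has defect zero. Its Frobenius distance from $(A+tI)^{-1}$ is at most $2\|A-H\|_F/(1+t)^2$, and (2.1) finishes the proof. ∎

Thus, whenever any ordering would make the format of [15] accurate at rank $k=n^{o(1)}$, the likelihood can be computed with $n^{o(1)}$ products and almost linear additional work.

### 5.2. Matérn kernels on unknown points

**Proposition 5.2.** *Fix $d$, $b$ and a smoothness $\nu>0$ with $2\nu\in\mathbb N$. Let $K$ be the Matérn correlation matrix of any $n$ distinct points of $\mathbb R^d$, with any length scales. Let $\sigma,\varepsilon\ge n^{-b}$. Then $A=I+K/\sigma^2$ satisfies (4.1) with $\kappa=1+n/\sigma^2$, dimension $d+1$ and $k=O(\log^{d+2}n)$.*

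*Proof.* See A.5. The argument adapts that of Bebendorf and Hackbusch [4]; see also [3]. ∎

Theorem 4.2 therefore inverts these matrices without being given the points or the length scales.

## 6. Concluding remarks

Up to a factor $n^{o(1)}$, hierarchical structure can be exploited as cheaply when its geometry is hidden as when it is given. Three questions remain: 1) whether the overhead can be made polylogarithmic, with practical constants; 2) whether, in the HODLR case, a single near-optimal permutation can also be found in almost linear time; and 3) whether the algorithm is stable in floating-point arithmetic.

## Appendix A. Theoretical analysis

### A.1. Lemma 2.3

We use a smallest-cluster argument, as in Har-Peled's separator proof [12], and then average over shells.

Write $V=V_Q$ and $q=\lceil\beta|V|\rceil\ge3$. Vertices inherit the distances of their indices, and at most two share an index. Choose a set $S_*$ of $q$ vertices with least diameter $\rho$. Then $\rho>0$. Define
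$$
S_j=\{v\in V:\operatorname{dist}(v,S_*)\le j\rho/(3m)\},\qquad 0\le j\le3m .
$$
The set $S_{3m}$ has diameter at most $3\rho$. It splits into at most $4^d$ sets of diameter less than $\rho$, each with at most $q-1<\beta|V|$ vertices. Thus $\beta|V|\le|S_j|\le|V|/2$ for all $j$.

Put $k_m=2k(9m)^d\le r/m$. If $U\subset S_j$ and $U'\subset V\setminus S_{j+1}$, then
$$
\operatorname{tail}_{k_m}(\widehat B[U,U'])\le\|\widehat{N_Q}[U,U']\|_F^2, \tag{A.1}
$$
and likewise for the transpose. Indeed, $U$ splits into at most $(9m)^d$ parts of diameter at most $\rho/(3m)\le\operatorname{dist}(U,U')$. Each part gives two admissible blocks of $A$, one for its rows and one for its columns.

Let $U_j=S_j\setminus S_{j-1}$. For the $m$ values $j=1,4,\dots,3m-2$, let $G_j=\widehat B[U_j,U_{j+1}]$. Consider the submatrix of $\widehat B$ with rows $\bigcup U_j$ and columns $\bigcup U_{j+1}$, over these $j$. In block row $j$, the columns to the right of $G_j$ lie outside $S_{j+1}$, and those to the left lie in $S_{j-2}$. So (A.1) applies to both parts.

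The submatrix therefore differs from $\bigoplus G_j$ by a matrix whose $\operatorname{tail}_{2mk_m}$ is at most $2\|N_Q\|_F^2$. Since $\operatorname{tail}_{2r}(\widehat B)\le2w$ and $2mk_m\le2r$,
$$
\operatorname{tail}_{4r}\Big(\bigoplus G_j\Big)\le w':=4w+4\|N_Q\|_F^2 .
$$
The singular values of a direct sum are those of its summands. Hence there are integers $r_j$ with $\sum r_j\le4r$ and $\sum\operatorname{tail}_{r_j}(G_j)\le w'$. By averaging, some $j$ has both $r_j\le8r/m$ and $\operatorname{tail}_{r_j}(G_j)\le2w'/m$.

Take $S=S_j$. The matrix $\widehat B[S,V\setminus S]$ consists of the three disjoint pieces
$$
G_j,\qquad\widehat B[S_{j-1},V\setminus S_j],\qquad\widehat B[U_j,V\setminus S_{j+1}].
$$
Applying (A.1) to the last two proves the lemma with $r'=r_j+2k_m$. ∎

### A.2. Lemma 2.4

The cost is immediate. Let $P$ be the matrix of the exact update in step 3. On each $V_Q$ it is a Markov matrix, reversible with respect to $\mu$, and $P_{uu}\ge1/2$. Also $\mu(V_Q)\le Cw_Q$.

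Let $z$ be the initial Cauchy vector, $f=P^tz$ the exact result, and $\tilde f$ the computed one. A sum $\sum a_vz_v$ is Cauchy with scale $\|a\|_1$, so every $f_u$ is standard Cauchy. For a standard Cauchy variable $X$, any random variable $X'$ and any $a>0$,
$$
\mathbb P(\operatorname{sign}X\ne\operatorname{sign}X')\le a+\mathbb P(|X-X'|\ge a). \tag{A.2}
$$
If $X-X'$ is Cauchy with scale $\Delta$, the last probability is at most $\Delta/a$.

*Sampling errors.* By Cauchy–Schwarz and the Gaussian fourth moment, (2.2) has second moment at most $3(\sum_v\widehat E_{uv}^2|f_v|)^2$, where the sum is over all vertices. Given the current vector $\tilde f$, the error introduced at $u$ in one update thus has mean absolute value at most
$$
T^{-2}\mu_u^{-1}\sum_v\widehat E_{uv}^2\big(|\tilde f_v|+|\tilde f_u|\big).
$$
The event $\mathcal G=\{\|z\|_\infty\le nT\}$ fails with probability at most $2/T$. On $\mathcal G$ all exact iterates are bounded by $nT$, so $\mathbb E\,|(P^jz)_u|1_{\mathcal G}\le C\log(nT)$.

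Let $e_j=\max_u\mathbb E\,|\tilde f^{(j)}_u-(P^jz)_u|1_{\mathcal G}$ be the error after $j$ updates. Since $P$ is stochastic and $\mu_u\ge2\deg_E(u)$,
$$
e_{j+1}\le e_j+T^{-2}\big(e_j+C\log(nT)\big).
$$
Hence $e_j\le C\log(nT)/T$ for $j\le T$. By (A.2) with $a=T^{-1/4}$,
$$
\mathbb P(\operatorname{sign}\tilde f_u\ne\operatorname{sign}f_u)\le\zeta:=CT^{-1/4}\log(nT). \tag{A.3}
$$

*Part (a).* We use the entropy method for random walks; see [5]. Fix $Q$. Let $p_u^t$ be row $u$ of $P^t$, let $\bar\mu=\mu/\mu(V_Q)$, and put
$$
H_t=\sum_u\bar\mu_u\operatorname{Ent}(p_u^t)\in[0,\log(2n)].
$$
Since $p_u^{t+1}=\sum_vP_{uv}p_v^t$, stationarity and Pinsker's inequality give
$$
H_{t+1}-H_t=\sum_{u,v}\bar\mu_uP_{uv}\operatorname{KL}(p_v^t\,\|\,p_u^{t+1})\ge\frac12\sum_{u,v}\bar\mu_uP_{uv}\|p_v^t-p_u^{t+1}\|_1^2 .
$$
The triangle inequality and $\sum_{v\ne u}P_{uv}\le P_{uu}$ give
$$
\sum_{v\ne u}P_{uv}\|p_u^t-p_v^t\|_1\le\sum_vP_{uv}\|p_v^t-p_u^{t+1}\|_1 .
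$$
Average over $t$, apply Cauchy–Schwarz, and telescope the entropies. This yields
$$
\mathbb E_t\sum_{u,v\in V_Q}\widehat E_{uv}^2\|p_u^t-p_v^t\|_1\le\mu(V_Q)\sqrt{2\log(2n)/T}.
$$
Given $t$, the difference $f_u-f_v$ is Cauchy with scale $\|p_u^t-p_v^t\|_1$. By (A.2) with $a=T^{-1/4}$, the sign cut of $f$ has expected weight at most $Cw_QT^{-1/4}\sqrt{\log n}$. By (A.3), passing to $\tilde f$ adds at most $C\zeta w_Q$.

*Part (b).* Let $\alpha_u$ be the mass that $p_u^t$ places on the side of $S$ not containing $u$. Started from $\mu$, the walk sends mass $2\operatorname{cut}_{E_Q}(S)$ across the cut in each step. Therefore $\sum_u\mu_u\alpha_u\le2c_0w_Q$. Since $\mu_u\ge w_Q/|V_Q|$, the uniform average of $\alpha_u$ is at most $2c_0$.

Let $f'_u$ be the part of the sum $f_u=\sum_vp_u^t(v)z_v$ that comes from $u$'s own side. By (A.2), its sign differs from that of $f_u$ with probability at most $2\sqrt{\alpha_u}$. Given $t$, if $u$ and $v$ lie on opposite sides, then $f'_u$ and $f'_v$ are independent, symmetric and almost surely nonzero.

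Two independent uniform vertices lie on opposite sides with probability at least $\beta$. So $S_Q$ separates them with probability at least
$$
\beta/2-4\sqrt{2c_0}-2\zeta\ge\beta/4,
$$
provided $c_0$ is small and $T\ge C\log^5n$. With $x=|S_Q|/|V_Q|$, this says $\mathbb E[2x(1-x)]\ge\beta/4$. The quantity $2x(1-x)$ is always at most $1/2$, and it is at most $\beta/8$ when $S_Q$ is unbalanced. Hence $S_Q$ is balanced with probability at least $\beta/4$. ∎

### A.3. Lemma 3.1

Let $s=\lceil Crm\rceil$ and let $\Omega$ be an $n\times2s$ Gaussian matrix. For $Q=I\times J$, let $U_Q$ be an orthonormal basis for the range of $(E\Omega)[I,:]$. The range-finder bound [11, Corollary 10.9], with target rank and oversampling both equal to $s$, gives
$$
\|E[I,:]-U_QU_Q^TE[I,:]\|_2^2\le C\|E[I,:]\|_F^2/s
$$
except with probability $O(e^{-s})$. If $E[I,:]$ has rank at most $2s$, the error is zero almost surely. Restricting to the columns $J$,
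$$
\operatorname{head}_r(E_Q-U_QU_Q^TE_Q)\le\|E[I,:]\|_F^2/(4m).
$$

Next draw independent standard Gaussian vectors $g_Q$. Let $z$ equal $U_Qg_Q$ on the rows of each $Q$, and zero elsewhere. The matrix $g_Q\,((E^Tz)_J)^T$ has mean $U_Q^TE_Q$. The columns of all the $U_Q$ together are orthonormal, so its expected squared Frobenius norm is at most $(2s+2)\|E[:,J]\|_F^2$.

Let $W_Q$ be the mean of $\lceil Csm\log^2n\rceil$ independent copies. For a polynomial of degree two in Gaussian variables and $p\ge2$, the $L^p$ norm is at most $p-1$ times the $L^2$ norm [14, Chapter 5]. By Minkowski's inequality, this also holds for matrix values with the Frobenius norm. Taking $p$ of order $\log n$ gives, with high probability,
$$
\|W_Q-U_Q^TE_Q\|_F^2\le\|E[:,J]\|_F^2/(4m).
$$
Put $F_Q=U_QW_Q$. The error bound follows because $\operatorname{head}_r^{1/2}$ is a norm. Each product serves every block and requires $O(ns)$ further operations, which gives the cost. ∎

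### A.4. Lemma 3.2

Define the odd functions
$$
g(x)=\begin{cases}x,&|x|\le\lambda,\\ \lambda^2/x,&|x|>\lambda,\end{cases}\qquad h(x)=x-g(x).
$$
Then $\widehat X=h(\widehat{B'})$, so
$$
\widehat B-\widehat X=g(\widehat B)+\big(h(\widehat B)-h(\widehat{B'})\big). \tag{A.4}
$$
We estimate both terms entrywise in eigenbases, the standard method for Frobenius-norm Lipschitz bounds [26].

*Rank.* The hypotheses give $\sigma_{5r+1}(B)\le\lambda/2$ and $\sigma_{r+1}(B-B')\le\lambda/2$. By Weyl's inequality, $\sigma_{6r+1}(B')\le\lambda$. Thus $\operatorname{rank}X\le6r$.

*The second term of (A.4).* Let $(x,u)$ and $(x',u')$ be eigenpairs of $\widehat B$ and $\widehat{B'}$. Then
$$
u^T\big(h(\widehat B)-h(\widehat{B'})\big)u'=(h(x)-h(x'))\,u^Tu',\qquad u^T(\widehat B-\widehat{B'})u'=(x-x')\,u^Tu'.
$$
The function $h$ is $2$-Lipschitz and vanishes on $[-\lambda,\lambda]$. Let $\Pi,\Pi'$ be the spectral projectors of the two matrices outside this interval. They have rank at most $12r$, so
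$$
\|h(\widehat B)-h(\widehat{B'})\|_F^2\le4\|\Pi(\widehat B-\widehat{B'})\|_F^2+4\|(\widehat B-\widehat{B'})\Pi'\|_F^2\le Cw/m .
$$

*The first term of (A.4).* We have $\|g(\widehat B)\|_F^2\le2(r\lambda^2+w)=4w$. Together with the last display, this proves $\|B-X\|_F^2\le Cw$.

Let $\varphi(x)=(x/\lambda+\mathrm i)^{-1}$, and write $x=\lambda\tan\theta$. As a function of $\theta$, the quotient $g/\lambda$ extends to a $\pi$-periodic, $2$-Lipschitz function. Also $|\varphi(x)-\varphi(x')|=|\sin(\theta-\theta')|$. Consequently,
$$
|g(x)-g(x')|\le\pi\lambda\,|\varphi(x)-\varphi(x')| .
$$
Let $Z$ be the coordinate projector onto $S$, and put $R=\varphi(\widehat B)$. Comparing entries in the eigenbasis of $\widehat B$ gives
$$
\|[g(\widehat B),Z]\|_F\le\pi\lambda\,\|[R,Z]\|_F .
$$
Now $\|R\|_2\le1$ and $[R,Z]=-\lambda^{-1}R[\widehat B,Z]R$. The first $2r'$ singular values of $[R,Z]$ are at most $2$. The squares of the others sum to at most
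$$
\lambda^{-2}\operatorname{tail}_{2r'}([\widehat B,Z])=2\lambda^{-2}\operatorname{tail}_{r'}(\widehat B[S,S^c]).
$$
It follows that
$$
\|g(\widehat B)[S,S^c]\|_F^2=\tfrac12\|[g(\widehat B),Z]\|_F^2\le\pi^2\Big(4r'\lambda^2+\operatorname{tail}_{r'}(\widehat B[S,S^c])\Big).
$$
Substituting $\lambda^2=w/r$ and using (A.4) completes the proof. ∎

### A.5. Proposition 5.2

Rescale to unit length scale. Regard the points as lying in $\mathbb R^{d'}$, where $d'\in\{d,d+1\}$ is chosen so that $s=\nu+d'/2$ is an integer, and measure distances in the maximum norm. The spectral density is proportional to $(1+|\omega|^2)^{-s}$. Hence the reproducing kernel norm has the form $\sum_{j=0}^sc_j\int|\nabla^ju|^2$ with $c_j>0$.

Put $\tau=\sigma^2(1+t)$ and define the local energy
$$
a_\Omega(u)=\sum_{j=0}^sc_j\int_\Omega|\nabla^ju|^2+\tau^{-1}\sum_{x_i\in\Omega}u(x_i)^2 .
$$
Let $a(\cdot,\cdot)$ be the corresponding bilinear form on the whole space. The posterior mean $u$ for data $y$ and noise variance $\tau$ satisfies
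$$
a(u,v)=\tau^{-1}\sum_iy_iv(x_i),\qquad a(u,u)\le\frac{\|y\|^2}{\tau},\qquad\big((A+tI)^{-1}y\big)_i=\frac{y_i-u(x_i)}{1+t}.
$$

Let $I\times J$ be admissible. Single rows and columns are trivial, so by symmetry assume $0<\rho=\operatorname{diam}I\le\operatorname{dist}(I,J)$. Let $y$ be supported on $J$. For an integer $p\ge2$, put $\gamma=\rho/p$, and let $\Omega_l$ be the open $l\gamma$-neighborhood of the points of $I$, for $1\le l\le p$.

For $l<p$, choose a cutoff $0\le\chi\le1$ that equals one on $\Omega_l$, is supported within distance $\gamma/2$ of $\Omega_l$, and has $|\nabla^j\chi|\le C\gamma^{-j}$. Cover its support by $O(p^{d'})$ grid cubes of side $\eta\gamma$ inside $\Omega_{l+1}$, where $\eta$ is a small constant.

Require all derivatives of $u$ of order less than $s$ to have mean zero on each cube. These are $O(p^{d'})$ linear conditions on $y$. By Poincaré's inequality, on each cube,
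$$
\|\nabla^ju\|_{L^2}\le(C\eta\gamma)^{i-j}\|\nabla^iu\|_{L^2}\qquad(j<i\le s).
$$
Since $\chi$ vanishes at the points of $J$, we have $a(u,\chi u)=0$. Expand by the Leibniz rule. The terms with no derivative on $\chi$ sum to at least $a_{\Omega_l}(u)$. The others have absolute value at most $C\eta\,a_{\Omega_{l+1}}(u)$. For small $\eta$, this gives $a_{\Omega_l}(u)\le\frac14a_{\Omega_{l+1}}(u)$.

Impose the conditions for all $l<p$. On a subspace of codimension at most $k=O(p^{d'+1})$, we obtain
$$
\sum_{i\in I}u(x_i)^2\le\tau a_{\Omega_1}(u)\le4^{1-p}\|y\|^2 .
$$
Every admissible block of $(A+tI)^{-1}$ therefore has $\sigma_{k+1}\le2^{1-p}/(1+t)$, and the defect is at most $n2^{1-p}/(1+t)$. A choice $p=O(\log n)$ gives (4.1). ∎
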